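\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\mathrm{len}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\Opt}{\mathrm{Opt}_n}
\newcommand{\SMF}{\mathrm{SMF}_n}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\begin{document}

\title{Existence of the Percolation Functions for Minimal Trees, and of the Steiner Constant, in the Stochastic Mean Field Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Give the links between $n$ points independent exponential lengths with mean $n$. Aldous (2005) made a non-rigorous study of the $n\to\infty$ limit of the least average link-length of a tree, or of a connected edge-set, having at least $\delta n$ links. He proposed the inverse function as an analog of the percolation function. We prove that these limits exist for every $\delta$ and are continuous and strictly increasing. Hence the two percolation functions exist and are continuous everywhere, including at the critical value. We also prove, for every $0<\alpha\le 1$, that $1/n$ times the length of the minimal Steiner tree on $\alpha n$ given points converges to a constant. The limits are identified, through a bounded-degree approximation, by a variational problem over tree-indexed Markov chains, with a constraint expressed by a recursive distributional equation. We do not evaluate the limits or their scaling exponents.
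\end{abstract}

\section{Introduction}

\subsection{Trees and connected edge-sets}
Join each pair of $n$ points by a link $e$, and give the links independent exponential lengths $\xi_e$ with mean $n$. This is the stochastic mean field model $\SMF$. For a set $\be$ of links write
\[
\size(\be)=\#\be,\qquad \len(\be)=\sum_{e\in\be}\xi_e,\qquad A(\be)=\len(\be)/\size(\be).
\]
Aldous \cite{A05} introduced the functions
\begin{align}
\eps^*(\delta)&=\lim_n E\min\{A(\bt):\ \size(\bt)\ge\delta n,\ \bt\text{ a tree}\},&&0<\delta\le1,\label{e1}\\
\tilde\eps(\delta)&=\lim_n E\min\{A(\be):\ \size(\be)\ge\delta n,\ \be\text{ connected}\},&&0<\delta<\infty.\label{e2}
\end{align}
(In (\ref{e1}), read $\delta n$ as $n-1$ when it is larger.) He took the existence of these limits as a hypothesis and computed $\tilde\eps$ numerically by the cavity method. The value $\eps^*(1)=\zeta(3)$ is Frieze's theorem \cite{F}.

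\begin{theorem}\label{T1}
The limits (\ref{e1}) and (\ref{e2}) exist for all $\delta$ in the stated ranges, and the minima converge in $L^1$. Both $\eps^*$ and $\tilde\eps$ are continuous and strictly increasing.
\end{theorem}

\subsection{The percolation functions}
Ordinary percolation asks for the largest connected set whose \emph{longest} link is at most $\ell$. Constraining the \emph{average} instead leads to
\begin{align}
\delta^*(\ell)&=\lim_n n^{-1}E\max\{\size(\bt):\ A(\bt)\le\ell,\ \bt\text{ a tree}\},\label{d1}\\
\tilde\delta(\ell)&=\lim_n n^{-1}E\max\{\size(\be):\ A(\be)\le\ell,\ \be\text{ connected}\},\label{d2}
\end{align}
with $\max\emptyset=0$. Existence of (\ref{e1},\ref{e2}) does not by itself give existence of (\ref{d1},\ref{d2}). A flat stretch of $\eps^*$ would correspond to a first-order transition, at which the maximal size need not converge. Strict monotonicity rules this out.

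\begin{theorem}\label{T2}
The limits (\ref{d1}) and (\ref{d2}) exist for every $\ell>0$, and the normalized maxima converge in $L^1$. The functions $\delta^*$ and $\tilde\delta$ are continuous. They vanish for $\ell\le\eps^*(0+)$ and for $\ell\le\tilde\eps(0+)$ respectively, $\delta^*(\ell)=1$ for $\ell\ge\zeta(3)$, and elsewhere they are the inverses of $\eps^*$ and $\tilde\eps$.
\end{theorem}

\subsection{Steiner trees}
We prove existence of limits in a form that also covers the Steiner problem. Let $M_n(\alpha,\delta,\rho)$ be the least length of a connected subgraph that contains the points $1,\dots,\lfloor\alpha n\rfloor$, has at least $\delta n$ points, and has at least $\rho n$ links.

\begin{theorem}\label{T3}
There is a continuous function $w$ on $[0,1]^2\times[0,\infty)$, given by (\ref{formula}) below, such that $n^{-1}M_n(\alpha,\delta,\rho)\to w(\alpha,\delta,\rho)$ in $L^1$. In particular, $n^{-1}$ times the length of the minimal Steiner tree on $\lfloor\alpha n\rfloor$ given points converges to $w(\alpha,0,0)$.
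\end{theorem}

\subsection{The wider picture}
The threshold for trees was established in \cite{A98}. Later rigorous work has concentrated on paths near their critical value $e^{-1}$: see Ding \cite{D}, A\"id\'ekon and Hu \cite{AH}, and Ding and Goswami \cite{DG}, who disproved the path exponent predicted in \cite{A05}. For Steiner trees, Bollob\'as, Gamarnik, Riordan and Sudakov \cite{BGRS} found the asymptotics with $o(n)$ terminals. Angel, Flaxman and Wilson \cite{AFW} record the case of $\alpha n$ terminals as unresolved for $\alpha<1$, and \cite{BB} is a cavity study.

There are two established routes to such limits. One shows that the optimal solution is locally determined, as for minimal matching \cite{A01}. The other is interpolation \cite{BGT}, which needs a convexity condition on the effect of adding an edge. We know of no such condition here, where a link is useful only if both its ends have been selected.

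Our main tool for existence, Theorem \ref{T5}, needs neither property. It concerns graphs made of random permutations with random marks. For that model it is a form of the local-global convergence conjectured for random regular graphs in \cite{HLS}; see also \cite{BBS}. Strict monotonicity needs a separate argument, specific to minimal connected sets.

\subsection{Methodology}
The proof has five parts.
\begin{itemize}
\item Paying a fixed price for each component turns the problem into a local optimization problem on a bounded-degree graph (section \ref{s-exist}).
\item Rewiring a small proportion of edges makes a near-optimal solution look locally like a Markov chain on a tree (section \ref{s-markov}).
\item That chain can be planted in a graph of any large size. The entropy cost of planting is bounded in terms of the stable solutions of a recursive distributional equation, or RDE (section \ref{s-plant}).
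\item A stable solution is a function of the planted labels, so it can be carried back to the graph we started from. A counting argument there shows that the cost is small (section \ref{s-back}).
\item Shrinking links of an optimal tree leaves it optimal. This forces the lengths of its large pieces to fluctuate, so discarding the worst pieces lowers the average (section \ref{s-strict}).
\end{itemize}

Several ingredients are borrowed. The entropy functional and its calculus are Bowen's \cite{B1,B2}; for its use in constraining labelings of random graphs see \cite{BS,BBS}. Revealing a few labels to remove correlations comes from \cite{Mo,CKPZ}, and its link to belief propagation from \cite{CP}. A fixed-point description of a non-convex planted model appears in \cite{DM}. The measurability property in section \ref{s-back} is a version of endogeny \cite{AB}, and the quantization there is the channel upgrading of Tal and Vardy \cite{TV}. The rewiring is modeled on Marton's coupling \cite{Ma}. Cutting trees and rejoining them with sprinkled links follows \cite{A98,AFW}.

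\section{A bounded-degree model and its infinite limit}\label{s-model}

Let $\Gamma$ be the free group on $s_1,\dots,s_d$, and let $S=\{s_i^{\pm1}\}$. View $\Gamma$ as a tree with root $o$ and edges $\{g,gs\}$, $s\in S$. Let $B_r$ be the ball of radius $r$ about $o$. A \emph{process} is a random family $Z=(Z_g,\ g\in\Gamma)$ whose law is invariant under left translations. We write $Z_T$ for its restriction to $T\subset\Gamma$, and $Z^r$ for the process $Z^r_g=(Z_{gh},\ h\in B_r)$.

A \emph{graph} $G$ is a list of $d$ permutations $v\mapsto vs_i$ of $\{1,\dots,n\}$. It defines a right action $v\mapsto vg$. Given vertex labels $z=(z_v)$, let $\emp(G,z)$ be the law of the process $(z_{vg},\ g\in\Gamma)$ for uniform $v$. Convergence of such laws means weak convergence.

A sequence of graphs is \emph{tree-like} if, for each $r$, the map $g\mapsto vg$ is injective on $B_r$ for all but $o(n)$ vertices $v$. Expose a uniform graph one edge at a time. Apart from a small final proportion of each permutation, each edge closes a cycle of at most $2r$ edges with conditional probability $O(1/n)$. So for fixed $a>0$, the chance that injectivity fails at $an$ vertices is smaller than every exponential in $n$. Thus random graphs with entropy $d\log n!-O(n)$ are tree-like in probability, and on an event of probability $e^{-O(n)}$ we may assume uniform graphs to be tree-like. We use this without further mention.

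\paragraph{The optimization problem.}
Fix a finite set $\Theta$ of \emph{marks}. An \emph{environment} $\omega=(G,(\theta_v))$ is a graph with a mark at each vertex. Let $P_0$ be the uniform law on environments. A \emph{marked alphabet} is a finite set $\cA$ with a surjection $\theta:\cA\to\Theta$. A \emph{labeling} of $\omega$ is an $x\in\cA^n$ with $\theta(x_v)=\theta_v$ for all $v$.

Fix a marked alphabet $\cA_0$, a radius $r_0$, and a function $\phi$ on the laws on $\cA_0^{B_{r_0}}$ that is Lipschitz for total variation. We apply $\phi$ to a process by restricting it to $B_{r_0}$. Put
\[
\Opt(\omega)=\min\{\phi(\emp(G,x)):\ x\in\cA_0^n\text{ a labeling of }\omega\}.
\]

\paragraph{Entropy.}
Write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. For a finite-valued process put
\[
F(Z)=H(Z_o)-\sum_i I(Z_o;Z_{s_i})=(1-2d)H(Z_o)+\sum_iH(Z_o,Z_{s_i}).
\]
When $\cG$ is generated by a process jointly invariant with $Z$, define $F(Z|\cG)$ in the same way with conditional entropies.

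\begin{lemma}\label{L4}
For fixed finite alphabets the following hold.
\begin{enumerate}
\item[(a)] Any random pair $(G,z)$ has $H(G,z)\le d\log n!+nEF(\emp(G,z))+O(\log n)$.
\item[(b)] $F(Y,Z^r)\le F(Y,Z)$ for any process $(Y,Z)$. In particular $F(Z^r)$ decreases to a limit $f(Z)$.
\item[(c)] If $f(Z)>-\infty$, there are random pairs $(G,z)$ with $\emp(G,z)\to Z$ in probability and $H(G,z)\ge d\log n!+nf(Z)-o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{type} of $(G,z)$ consists of the numbers $n_a$ of vertices labeled $a$ and the numbers $n^i_{ab}$ of vertices $v$ with $(z_v,z_{vs_i})=(a,b)$. There are polynomially many types. The number of pairs of a given type is
\begin{equation}\label{count}
\frac{n!}{\prod_a n_a!}\prod_i\frac{(\prod_an_a!)^2}{\prod_{a,b}n^i_{ab}!}
=(n!)^d\exp\{nF(\emp(G,z))+O(\log n)\}.
\end{equation}
This gives (a).

Take types whose frequencies converge to those of $(Y,Z^r)$, and let $(G,(y,\zeta))$ have such a type. Put $z_v=\zeta_v(o)$. Across all but $o(n)$ edges the two $\zeta$-labels agree on their overlap. So $\zeta_v=(z_{vg},\ g\in B_r)$ for all but $o(n)$ vertices. The map to $(G,(y,z))$ is therefore at most $e^{o(n)}$-to-one, and (\ref{count}) gives (b).

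For (c), omit $Y$, choose $(G,\zeta)$ uniformly from its type, and let $r\to\infty$ slowly.
\end{proof}

Suppose that, given $\cG$, the process $X$ is a Markov chain on the tree, not necessarily homogeneous. Then
\begin{equation}\label{markov}
F(X^r|\cG)=F(X|\cG).
\end{equation}
Indeed, for a finite subtree $T$, the entropy $H(X_T|\cG)$ is the sum of the vertex entropies minus the sum of the edge mutual informations. Give $B_r$ weight $1-2d$ and each $B_r\cup s_iB_r$ weight $1$. The vertices then have total weight $1$, and so do the edges of each generator.

\section{The recursive distributional equation}\label{s-rde}

A \emph{positive chain} is a Markov chain $X$ on $\Gamma$, with values in a marked alphabet $\cA$, such that
\[
P(X_g=a)=\nu(a)>0,\qquad P(X_g=a,\ X_{gs}=b)=\nu(a)\psi_s(a,b)\nu(b)>0.
\]
Fix such a chain and $0<t<1$. Reveal each vertex independently with probability $t$. The \emph{observation} $O_g$ records whether $g$ is revealed, and gives $X_g$ if it is and $\theta(X_g)$ if not. Let $q(O|a)$ be the probability of observation $O$ when the label is $a$.

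We attach to each directed edge $gs\to g$ a \emph{message} $L_{g,s}:\cA\to(0,\infty)$. A \emph{solution} is a process $(X,O,L)$ with two properties. The first is the recursion
\begin{equation}\label{bp}
L_{g,s}(a)=\sum_b\psi_s(a,b)\,m_{g,s}(b),\qquad
m_{g,s}(b)\propto\nu(b)\,q(O_{gs}|b)\prod_{s'\ne s^{-1}}L_{gs,s'}(b),
\end{equation}
where $m_{g,s}$ is a probability vector. The second is that there are laws $\lambda_s$ such that, for every finite subtree $T$,
\begin{equation}\label{ind}
\begin{gathered}
\text{given $(X_T,O_T)$, the messages entering $T$ are independent,}\\
\text{and $L_{g,s}$ has law $L(X_g)\,\lambda_s(dL)$.}
\end{gathered}
\end{equation}
Together these form an RDE for $(\lambda_s)$. Note that $\sum_a\nu(a)L(a)=1$ and $\min\psi\le L\le\max\psi$.

Let $\cM=\sigma(O,L)$. Given $\cM$, the law of $X_T$ is proportional to
\begin{equation}\label{post}
\prod_{g\in T}\nu(x_g)q(O_g|x_g)\prod_{\{g,gs\}\subset T}\psi_s(x_g,x_{gs})\prod_{g\in T,\ gs\notin T}L_{g,s}(x_g).
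\end{equation}
To see this, note that by Bayes' rule (\ref{post}) is the law given $O_T$ and the entering messages. By (\ref{bp}) these laws are consistent as $T$ grows, and the conditioning $\sigma$-fields increase to $\cM$.

Let $c_g$ be the $\ell^1$ distance between the law of $(X_o,X_g)$ given $\cM$ and the product of its marginals. Let $\cM_\gamma$ be $\cM$ enlarged by revealing each label with a further independent probability $\gamma$. Call a solution \emph{stable} if
\begin{gather}
\sum_gEc_g^2<\infty,\label{S1}\\
H(X_o,X_s|\cM_\gamma)\to H(X_o,X_s|\cM)\quad\text{as }\gamma\downarrow0,\text{ for each }s\in S.\label{S2}
\end{gather}
Define the \emph{cost} of the chain as
\[
J(X)=\log|\Theta|-F(X)+\sup F(X|\cM),
\]
where the supremum is over all $0<t<1$ and all stable solutions. Section \ref{s-plant} shows that stable solutions exist.

Finally, let $\Psi_\beta(\phi)$ be the infimum of $\phi(p(X))$ over positive chains $X$ with $J(X)\le\beta$, on any marked alphabet $\cA$, and over mark-preserving maps $p:\cA\to\cA_0$.

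\begin{theorem}\label{T5}
Under $P_0$, $\Opt\to\Psi(\phi):=\lim_{\beta\downarrow0}\Psi_\beta(\phi)$ in $L^1$.
\end{theorem}

Call a process \emph{$\beta$-attainable} if, along some sequence of $n$, there are events of $P_0$-probability at least $e^{-\beta n-o(n)}$, and labelings $x(\omega)$ on them, such that $\emp(G,x(\omega))$ converges to the process uniformly on these events. The next three sections prove the following.

\begin{proposition}\label{PA}
If a positive chain $X$ is $\beta$-attainable, then $J(X)\le\beta$.
\end{proposition}

\begin{proposition}\label{PB}
For each positive chain $X$ there are laws $Q_n$ on labeled environments such that $\emp(G,x)\to X$ in probability and the law $Q_n^\omega$ of the environment satisfies $\limsup_n n^{-1}D(Q_n^\omega\|P_0)\le J(X)$.
\end{proposition}

\begin{proposition}\label{PC}
For each $\beta>0$ there are a $\beta$-attainable positive chain $X$ and a mark-preserving map $p$ with $\phi(p(X))\le\liminf_nE_0\Opt+\beta$.
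\end{proposition}

\begin{proof}[Proof of Theorem \ref{T5}]
Propositions \ref{PA} and \ref{PC} give $\Psi_\beta\le\liminf E_0\Opt+\beta$.

A transposition in one permutation, or a change of one mark, alters $\Opt$ by $O(1/n)$. So Azuma's inequality gives
\[
E_0\exp\{un(E_0\Opt-\Opt)\}\le e^{Cu^2n}\quad\text{for all real }u,
\]
with $C$ depending only on $\phi$ and $d$. Let $J(X)\le\beta$. The variational inequality for relative entropy gives, for $u>0$,
\[
E_0\Opt\le E_{Q_n}\Opt+Cu+\frac{D(Q_n^\omega\|P_0)}{un}\le\phi(p(X))+Cu+\frac\beta u+o(1).
\]
Taking $u=\sqrt\beta$ shows that $\limsup E_0\Opt\le\Psi_\beta+(C+1)\sqrt\beta$. Let $\beta\downarrow0$. Concentration upgrades convergence of the means to convergence in $L^1$.
\end{proof}

\section{Attainable chains have small cost}\label{s-back}
We prove Proposition \ref{PA}. Fix a stable solution and write $Y=(X,O)$.

\paragraph{The messages are functions of $Y$.}
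Fix $s$ and consider $m=m_{s,s^{-1}}$. It is the marginal of (\ref{post}) at $o$, divided by $L_{o,s}$ and normalized. It is also a function of $O_{B_r}$ and of the messages entering $B_r$ outside the branch through $s$.

Replace one of these messages $L$, entering at $g$, by another message $L'$. This multiplies (\ref{post}) by $(L'/L)(x_g)$, which is bounded above and below, and it leaves $L_{o,s}$ unchanged. So the marginal at $o$ moves by at most $Cc_g$, and the same holds for $m$. By (\ref{ind}), the Efron--Stein inequality and (\ref{S1}),
\begin{equation}\label{ES}
E\,\mathrm{var}(m(a)\,|\,Y_{B_r})\le C\sum_{|g|=r}Ec_g^2\to0 .
\end{equation}

\paragraph{A finite encoding of the messages.}
Fix $0<\gamma<1$. Triangulate the simplex $\{L\ge0:\sum_a\nu(a)L(a)=1\}$ with mesh at most $\gamma\min\psi$ in the sup norm. Write $L=\sum_up_u(L)\,u$ in barycentric coordinates, where $u$ runs over the vertices of the triangulation. Given $(Y,L)$, choose variables $W_{g,s}$ independently with
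\[
P(W_{g,s}=u)=p_u(L_{g,s})\,\frac{u(X_g)}{L_{g,s}(X_g)}.
\]
Then $W_g=(O_g,(W_{g,s})_{s\in S})$ is a finite-valued process. Let $\cW=\sigma(W)$.

We claim that $\cM\subset\cW$, up to null sets. Given $Y_{B_r}$, the pairs $(L_{g,s},W_{g,s})$ entering $B_r$ are independent, with laws $u(X_g)p_u(L)\lambda_s(dL)$. If we also condition on these $W_{g,s}$, the messages are independent with laws proportional to $p_u(L)\lambda_s(dL)$, which do not involve $X$. So the resulting conditional expectation of $m$ is $\cW$-measurable. By (\ref{ES}) it converges to $m$, which proves the claim.

Conditioning on $\cM$ and on finitely many $W_{g,s}$ multiplies (\ref{post}) by single-site factors. By martingale convergence, $X$ is therefore a Markov chain given $\cW$.

Also $u(a)/L(a)\ge1-\gamma$ whenever $p_u(L)>0$. So $W_{g,s}$ can be generated from $L_{g,s}$ by a procedure that consults $X_g$ only with probability $\gamma$. Hence
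\[
H(X_o,X_s|\cW)\ge H(X_o,X_s|\cM_{\gamma'}),\qquad\gamma'=1-(1-\gamma)^{2d}.
\]
Since $H(X_o|\cW)\le H(X_o|\cM)$, condition (\ref{S2}) gives
\begin{equation}\label{WM}
\liminf_{\gamma\downarrow0}F(X|\cW)\ge F(X|\cM).
\end{equation}

\paragraph{Counting.}
Let $h$ be the entropy of a Bernoulli$(t)$ variable, and let $\eta=H(W_o|Y)$, where the conditioning is on the whole process. We claim that for every $R$,
\begin{equation}\label{Wlow}
F(W^R)\ge\log|\Theta|-\beta+h+\eta .
\end{equation}

Because $L$ is a function of $Y$, the $W_g$ are independent given $Y$. Let $W^{(k)}$ be the process obtained by drawing each $W_g$, independently given $Y$, from its conditional law given $Y^k_g$ only. By martingale convergence, $W^{(k)}\to W$ in law.

Now take $\omega$ uniform on the event supplied by attainability, with its labeling $x(\omega)$. Reveal vertices independently with probability $t$. Then draw labels $w_v$ independently by the rule defining $W^{(k)}$. We have $\emp(G,w)\to W^{(k)}$ in probability. The labels $w$ determine the marks and the revealed set, so
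\[
H(G,w)\ge d\log n!+n\bigl(\log|\Theta|-\beta+h+H(W_o|Y_{B_k})\bigr)-o(n).
\]
Apply Lemma \ref{L4}(a) to the labels $(w_{vg},\ g\in B_R)$ and let $k\to\infty$. This proves (\ref{Wlow}).

On the other hand, by Lemma \ref{L4}(b), the first expression for $F$, and (\ref{markov}),
\[
F(Y^r,W^R)\le F(Y^r,W)\le F(Y^r)+H(W_o|Y_{B_r})=F(X)+h+H(W_o|Y_{B_r}).
\]
By the chain rule and martingale convergence, as $R\to\infty$,
\[
F(Y^r,W^R)-F(W^R)\to F(Y^r|\cW)=F(X^r|\cW)=F(X|\cW),
\]
where the last equality is (\ref{markov}). Combine these two displays with (\ref{Wlow}) and let $r\to\infty$. We get
\[
\log|\Theta|-F(X)+F(X|\cW)\le\beta.
\]
Now (\ref{WM}) completes the proof. \qed

\section{Planting a chain}\label{s-plant}
We prove Proposition \ref{PB}. Let $\nu_x$ be the empirical law of the labels $x$, and let $\chi^2(\nu')=\sum_a(\nu'(a)-\nu(a))^2/\nu(a)$. Define
\[
Q_n(G,x)\propto e^{-2dn\chi^2(\nu_x)}\prod_v\nu(x_v)\prod_{v,i}\psi_{s_i}(x_v,x_{vs_i}),
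\]
and take the marks to be $\theta(x_v)$.

Let $\pi_i$ be the law of $(X_o,X_{s_i})$. By (\ref{count}), a type with frequencies $(\nu',\pi_i')$ has total weight $(n!)^de^{n\Phi+O(\log n)}$, where
\[
\Phi=(2d-1)D(\nu'\|\nu)-2d\chi^2(\nu')-\sum_iD(\pi_i'\|\pi_i).
\]
Since $D\le\chi^2$, the unique maximum is at $(\nu,\pi_i)$, and the type concentrates there. Given $x$ and the type, the permutations are independent and uniform subject to their tables. Exploring the balls about two uniform vertices therefore shows that $\emp(G,x)\to X$ in probability. Moreover $H(G,x)=d\log n!+nF(X)+o(n)$, so
\begin{equation}\label{KL}
n^{-1}D(Q_n^\omega\|P_0)=\log|\Theta|-F(X)+n^{-1}H(x|\omega)+o(1).
\end{equation}
Pass to a subsequence along which (\ref{KL}) tends to its upper limit.

\paragraph{Choice of $t$.}
Let $y_t$ consist of $G$ and the observations $(O_v)$ made with revealing probability $t$. Let $\mu_n$ be the law of $x$ given $y_t$. Differentiating with respect to the revealing probability of each vertex in turn gives, for any set $V$ of vertices determined by $G$,
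\begin{equation}\label{russo}
-\frac d{dt}H(x_V|y_t)=\frac1{1-t}\sum_uI(x_V;x_u|y_t).
\end{equation}
This has two consequences.

First, $\sigma_n(t)=n^{-1}\sum_{u,v}I(x_u;x_v|y_t)$ satisfies $\int_0^1\sigma_n\le\log|\cA|$.

Second, conditioning on some labels in a ball is the same as conditioning on the event that they are revealed. That event has probability at least $t^{|B_r|}$. So by the chain rule
\[
\frac1n\sum_uI(x_V;x_{uB_r}|y_t)\le\frac{|B_r|\,t^{-|B_r|}}n\sum_uI(x_V;x_u|y_t).
\]
Take $V$ to be a union of independently placed balls and integrate, using (\ref{russo}). Along a subsequence, for almost every $t$ and all $k,r$, we obtain:
\begin{quote}
$(*)$ Under $\mu_n$, the joint law of the labels in $k$ independent uniformly placed $r$-balls is within $o(1)$ of the product of its $k$ marginals, in expected total variation.
\end{quote}

The functions $e_n(t)=n^{-1}\sum_{v,i}H(x_v,x_{vs_i}|y_t)$ are bounded and decreasing. By Helly's theorem we may assume that $e_n\to e$ pointwise. By Fatou's lemma we can now fix an arbitrarily small $t$, and a further subsequence, such that $(*)$ holds, $e$ is continuous at $t$, and $\sigma_n(t)$ is bounded.

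\paragraph{An upper bound on the entropy.}
Write $\mu_{n,v}$ and $\mu_{n,v,i}$ for the marginals of $\mu_n$ at $v$ and at $(v,vs_i)$, and put
\[
b_n=\frac1n\sum_v\Bigl((1-2d)H(\mu_{n,v})+\sum_iH(\mu_{n,v,i})\Bigr).
\]
Let $z=(x^1,\dots,x^k)$ consist of $k$ independent samples from $\mu_n$. Then
\[
H(G,z)\ge H(G)+kH(x|y_t)\ge d\log n!-Cn+kH(x|y_t),
\]
with $C$ independent of $k$.

By $(*)$ and Chebyshev's inequality, the frequencies of the type of $(G,z)$ are within $o(1)$, in probability, of the averages over $v$ of $\mu_{n,v}^{\otimes k}$ and $\mu_{n,v,i}^{\otimes k}$. The entropy of a mixture of $k$-fold product laws on $j$ symbols exceeds the average entropy by an amount in $[0,j\log(k+1)]$, because the symbol counts are sufficient for the mixing index. So Lemma \ref{L4}(a) gives
\[
kn^{-1}H(x|y_t)\le kEb_n+d|\cA|^2\log(k+1)+C+o(1).
\]
Since $k$ is arbitrary, and the revealed labels have entropy at most $tn\log|\cA|$ given the revealed set,
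\begin{equation}\label{bethe}
n^{-1}H(x|\omega)\le Eb_n+t\log|\cA|+o(1).
\end{equation}

\paragraph{The local limit.}
To each vertex $v$ attach the labels $(x_{vg})_g$, the observations $(O_{vg})_g$, and the law of $(x_{vg})_g$ under $\mu_n$. These triples lie in a compact metric space. Let $\Lambda_n$ be their empirical law. Along a subsequence, $\Lambda_n$ converges in distribution to a random invariant law $\Lambda$ of a triple $(X,O,\mu)$. Almost surely $\Lambda$ has the following three properties.

\smallskip
(i) \emph{The pair $(X,O)$ has the law specified in section \ref{s-rde}, and $X$ has law $\mu$ given $(O,\mu)$.}

The first part follows from $\emp(G,x)\to X$. For the second, let $f_1$ be a cylinder function and let $f_2$ be continuous. By $(*)$, the $\Lambda_n$-average of $(f_1(X)-\mu(f_1))f_2(O,\mu)$ tends to $0$ in $L^2$.

\smallskip
(ii) \emph{Under $\mu$, the law of $x_g$ given its neighbors is proportional to $\nu(x_g)q(O_g|x_g)\prod_s\psi_s(x_g,x_{gs})$.}

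This holds because changing one label changes $n\chi^2(\nu_x)$ by $o(1)$ when $\nu_x\to\nu$.

\smallskip
(iii) \emph{Take two independent samples $(X,O,\mu)$ and $(X',O',\mu')$ from $\Lambda$, on two copies of the tree, and equip the pair with the measure $\mu\otimes\mu'$. Tilt this measure by}
\[
\tau(x,x')=\frac{\psi_s(x_o,x_s')\,\psi_s(x_o',x_s)}{\psi_s(x_o,x_s)\,\psi_s(x_o',x_s')}.
\]
\emph{Then cut both edges $\{o,s\}$ and interchange the branches beyond them, carrying along labels, observations and measure. This operation maps the law $\tau(X,X')\,\Lambda\otimes\Lambda$ to the law $\Lambda\otimes\Lambda$.}

To prove this, choose independent uniform vertices $v,v'$ and interchange $vs$ with $v's$ in $G$. This map is an involution. It multiplies $Q_n$ by $\tau$, and it tilts $\mu_n$ by $\tau$. By $(*)$, the joint posterior near $v$ and $v'$ is asymptotically a product under $Q_n$. By $(*)$ with three balls, the tilt has vanishing effect near a third uniform vertex, and hence on $\Lambda_n$. So the finite identity passes to the limit even after multiplication by a continuous function of $\Lambda_n$. This gives (iii) for almost every $\Lambda$.

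\paragraph{The limit is a solution.}
Fix such a $\Lambda$. Call the two sides of the edge $\{o,s\}$ left and right, with $o$ on the left.

By (iii), the two trees are independent under the tilted measure after the interchange. Dividing out the two new edge factors preserves this independence, and the left and right sides of the first tree now lie in different trees. Hence
\begin{equation}\label{fact}
\mu\propto\psi_s(x_o,x_s)\,\mu^-\otimes\mu^+
\end{equation}
for unique laws $\mu^-$ and $\mu^+$ on the left and right sides.

Let $U^\pm$ consist of $\mu^\pm$ together with $(X,O)$ on the corresponding side. Let $\Pi$ be the law of $(U^-,U^+)$ divided by $\psi_s(X_o,X_s)$. This is a probability law under which $(X_o,X_s)$ has law $\nu\otimes\nu$. Property (iii) says that $\Pi\otimes\Pi$ is unchanged by interchanging the two right halves. So $\Pi$ is a product law.

Let $m_{o,s}$ be the marginal of $\mu^+$ at $s$. Define $L_{o,s}$ by the first formula in (\ref{bp}), and let $\lambda_s$ be its law under $\Pi$. Define the other messages by translation. By (i), under $\Pi$ the label $X_s$ has law $m_{o,s}$ given $\mu^+$. Consequently, under $\Lambda$ and given $U^-$, the message $L_{o,s}$ has law $L(X_o)\lambda_s(dL)$. The messages on the left side that point towards $o$ are functions of $\mu^-$. Applying this at each edge entering $T$ proves (\ref{ind}).

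By (\ref{fact}) at every edge, $\mu$ is a Markov chain whose transition from $g$ to $gs$ is $\psi_s(a,b)m_{g,s}(b)/L_{g,s}(a)$. Comparison with (ii) shows that its marginal at $g$ is proportional to $\nu(a)q(O_g|a)\prod_sL_{g,s}(a)$. By (\ref{fact}) this marginal is also proportional to $m_{gs,s^{-1}}(a)L_{g,s}(a)$. This proves (\ref{bp}), and shows that $\mu$ is the law (\ref{post}) of $X$ given $\cM$.

\paragraph{The solution is stable.}
By Pinsker's inequality, the sum in (\ref{S1}) has mean over $\Lambda$ at most $2\sup_n\sigma_n(t)$. So it is almost surely finite.

For (\ref{S2}), first restrict the extra revealing to $B_r$. The resulting conditional entropy of $(X_o,X_{s_i})$ is the mean of a continuous function of $\mu$. For finite $n$ it is at least the entropy obtained when the extra revealing takes place everywhere. Letting $n\to\infty$ and then $r\to\infty$ gives
\[
E\sum_i\bigl(H(X_o,X_{s_i}|\cM)-H(X_o,X_{s_i}|\cM_\gamma)\bigr)\le e(t)-e(t+\gamma(1-t)),
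\]
where $E$ averages over $\Lambda$. The right side tends to $0$ with $\gamma$. The terms on the left are non-negative and monotone in $\gamma$, so (\ref{S2}) holds almost surely.

Finally $Eb_n\to EF(X|\cM)$. By (\ref{bethe}), the limit of (\ref{KL}) is at most $J(X)+t\log|\cA|$, and $t$ was arbitrarily small. \qed

\section{From near-optimal solutions to Markov chains}\label{s-markov}
We prove Proposition \ref{PC}. Let $\phi_*=\liminf E_0\Opt$. Choose $b>0$ with $b^{-1}\log|\cA_0|\le\beta/2$. Given $\omega$, sample a labeling from the Gibbs law
\[
\mu_\omega(x)\propto\exp\{-bn\,\phi(\emp(G,x))\}.
\]
The mean of $\phi$ under this law is at most $\Opt+\beta/2$. If $\omega$ and $\omega'$ have the same marks and differ in at most $\gamma n$ edges, then
\begin{equation}\label{gibbs}
\mu_\omega(x)\le e^{C_0b\gamma n}\mu_{\omega'}(x),
\end{equation}
where $C_0$ depends only on $\phi$ and $d$.

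Along a subsequence realizing $\phi_*$, the random law $\emp(G,x)$ converges in distribution. Choose $Z$ in the support of the limit with $\phi(Z)\le\phi_*+\beta/2$. Along this subsequence there are events $\mathcal E_n$ for $(\omega,x)$, of probability $e^{-o(n)}$, on which the graphs are tree-like and $\emp(G,x)\to Z$ uniformly.

Lemma \ref{L4}(a), applied conditionally on $\mathcal E_n$, shows that $f(Z)\ge0$. Choose $0<\gamma<1$ with
\[
C_0b\gamma+2\gamma\log(ed/\gamma)\le\beta,
\]
and then $r>r_0$ with $F(Z^{r-1})\le f(Z)+\gamma^2/d$.

Put $T_i=B_r\cap s_iB_r=B_{r-1}\cup s_iB_{r-1}$. Since
\[
H(Z_{B_r})\le H(Z_{B_{r-1}})+\sum_{s\in S}H(Z_{sB_{r-1}}|Z_{B_{r-1}}),
\]
we have
\begin{equation}\label{gap}
H(Z_{B_r})-\sum_iH(Z_{T_i})\le F(Z^{r-1})\le f(Z)+\gamma^2/d .
\end{equation}

Let $z_v=(x_{vg},\ g\in B_r)$, with the mark of $x_v$. The \emph{pattern} of the edge $v\to vs_i$ is $(x_{vg},\ g\in T_i)$. It can be read from $z_v$ and also from $z_{vs_i}$.

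Let $\nu$ be the law of $Z_{B_r}$. Let $Z^*$ be the Markov chain with marginal $\nu$ in which adjacent labels give the same pattern to their edge and are independent given that pattern. We shall show that $Z^*$ is $\beta$-attainable.

\paragraph{The rewiring.}
Fix integers $R$ and $k$. Give each edge of $G$ an independent uniform \emph{slot} in $\{1,\dots,k\}$. The \emph{extended label} of $v$ consists of $z_v$ and the slots of its $2d$ edges. A \emph{block} is the set of edges with a given generator, pattern and slot. Number the blocks in a fixed order. Block $j$ is a bijection $f_j$ between two sets of $n_j$ vertices, and the extended labels determine these sets.

We replace each $f_j$ in turn by a bijection $f_j'$ between the same sets. At stage $j$, the \emph{class} of a vertex is its ball of radius $2R$, with extended labels, in the partial graph $f_1',\dots,f_{j-1}'$.

Let $N(c,c')$ count the pairs of $f_j$ going from class $c$ to class $c'$. Let $N^*$ be a non-negative integer table with the same margins, depending only on those margins, that is within $O(1)$ of the product table
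\[
N(c,\cdot)\,N(\cdot,c')/n_j .
\]
From each cell delete $(N-N^*)^+$ uniformly chosen pairs, say $m_j$ pairs in all. Rejoin the freed ends by a uniform bijection with table $(N^*-N)^+$. The resulting $f_j'$ has table $N^*$ and differs from $f_j$ in exactly $m_j$ pairs.

Call the final graph $G'$. Every edge of $G'$ joins labels that agree on their overlap. By induction on $|g|$, the label $z_v$ is therefore still the $r$-ball of $x$ about $v$ in $G'$. In particular $G'$, $x$ and the slots determine the extended labels.

\paragraph{The result looks like $Z^*$.}
Consider a subtree $T$ of $B_R$ carrying consistent extended labels, with its edges in distinct blocks. Let $\#T$ be the number of its occurrences in $G'$. The edge in the latest block, say $j$, splits $T$ into $T'$ and $T''$. The classes at stage $j$ determine where $T'$ and $T''$ occur, so
\[
\#T=\#T'\,\#T''/n_j+O(1).
\]
By induction, on $\mathcal E_n$ the frequency $\#T/n$ converges in probability to the probability of $T$ under $Z^*$ with independent uniform slots. (If some label in $T$ has limiting frequency zero, both are zero.)

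The slots in $B_R$ are distinct with probability at least $1-|B_R|^2/k$. Hence, with probability tending to one,
\begin{equation}\label{close}
\emp(G',z)\text{ is within }|B_R|^2/k+o(1)\text{ of }Z^*\text{ in total variation on }B_R .
\end{equation}

\paragraph{Few edges are changed.}
Consider any tree-like sequence with $\emp(G,x)\to Z$. We claim that the bounded-degree labeled graph formed by $G$ together with $f_1',\dots,f_j'$ converges locally, in probability, to a limit that depends only on $Z,r,R,k$.

This follows by induction on $j$. The entries of $N/n$ are local frequencies, so they converge. Cells with $o(n)$ deletions or insertions may be ignored. In the other cells, deletion is asymptotically an independent thinning. When a ball is explored, a new edge leads to a class chosen according to the table $(N^*-N)^+$, and then to an asymptotically uniform freed end in that class. The previous stage and the thinning determine the law of the neighborhood of that end. Exploring from two roots gives convergence in probability.

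So each $m_j/n$ tends to a constant, which we may evaluate on the random sequence supplied by Lemma \ref{L4}(c). For that sequence let $I_j$ be the mutual information of the table $N/n_j$.

Given the classes, the number of bijections with table $N$ is $n_j!\exp\{-n_jI_j+O(\log n)\}$. Given the extended labels and $f_1,\dots,f_{j-1}$, the earlier rewirings are independent of $f_j$, so conditioning on them does not change its entropy. The chain rule now gives
\[
H(G,x,\text{slots})\le H(\text{extended labels})+E\sum_j(\log n_j!-n_jI_j)+O(\log n).
\]
Up to errors $o(n)$,
\begin{align*}
H(G,x,\text{slots})&\ge d\log n!+nf(Z)+dn\log k,\\
H(\text{extended labels})&\le nH(Z_{B_r})+2dn\log k,\\
E\textstyle\sum_j\log n_j!&=d\log n!-n\textstyle\sum_iH(Z_{T_i})-dn\log k .
\end{align*}
By (\ref{gap}), $E\sum_jn_jI_j\le\gamma^2n/d+o(n)$.

Pinsker's inequality gives $m_j\le n_j\sqrt{I_j/2}+O(1)$, and $\sum_jn_j=dn$. By Cauchy--Schwarz, the limit of $\sum_jm_j/n$ is at most $\gamma/\sqrt2$. Thus on $\mathcal E_n$ we have $\sum_jm_j\le\gamma n$ with probability tending to one.

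\paragraph{The law of the environment is not much distorted.}
Fix an output $(G',x,\text{slots})$. It determines the classes and the table $N^*$ at every stage.

Suppose $f_j$ differs from $f_j'$ in $m\ge1$ pairs. The table used for rejoining is at most the product table plus $O(1)$. Its mutual information is at most its relative entropy from the normalized product table. So $m$ times this mutual information is at most $m\log(n_j/m)+O(\log n)$. The chance of producing $f_j'$ from $f_j$ is therefore at most
\[
n^{O(1)}(n_j/m)^m/m!\,.
\]
There are at most $\binom{n_j}m m!$ such $f_j$, so these chances sum to at most $n^{O(1)}(en_j/m)^{2m}$.

Multiply over $j$ and use concavity of the logarithm. The chances of producing $G'$, summed over all inputs $G$ with $\sum m_j\le\gamma n$, total at most
\[
\exp\{2\gamma n\log(ed/\gamma)+o(n)\}.
\]
By (\ref{gibbs}) and the choice of $\gamma$, the probability of reaching a given output $(\omega',x,\text{slots})$ with at most $\gamma n$ changes is at most
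\[
e^{\beta n+o(n)}\,P_0(\omega')\,\mu_{\omega'}(x)\,k^{-dn}.
\]
The outputs satisfying (\ref{close}) are reached in this way with total probability $e^{-o(n)}$. So the environments that have a labeling satisfying (\ref{close}) have $P_0$-probability at least $e^{-\beta n-o(n)}$.

Let $R,k\to\infty$ slowly, with $|B_R|^2/k\to0$. Change $o(n)$ labels, keeping their marks, so that all labels lie in the support of $\nu$. This shows that $Z^*$ is $\beta$-attainable.

\paragraph{Making the chain positive.}
For each generator, select vertices independently with probability $\eta$ and permute their images uniformly. This preserves $P_0$. It turns a tree-like sequence converging to $Z^*$ into one converging in probability to the chain $X$ with edge laws
\[
(1-\eta)\,\mathrm{law}(Z^*_o,Z^*_{s_i})+\eta\,\nu\otimes\nu .
\]
So $X$ is a $\beta$-attainable positive chain.

Let $p$ read off the central symbol of a label. On $B_r$ the process $p(Z^*)$ has the law of $Z$. On $B_{r_0}$ the laws of $p(X)$ and $p(Z^*)$ differ by at most $\eta|B_{r_0}|$. For small $\eta$ we get $\phi(p(X))\le\phi_*+\beta$. \qed

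\section{Trees and connected edge-sets: existence of limits}\label{s-exist}
We return to $\SMF$. \emph{Sprinkling} refers to the following fact. If $\xi^1,\xi^2,\dots$ are finitely many independent copies of the lengths, and the positive numbers $a_i$ sum to $1$, then $\min_i\xi^i/a_i$ is another copy.

\begin{lemma}\label{join}
There is an absolute constant $C$ such that:
\begin{enumerate}
\item[(a)] any $m$ given points can be connected with expected length at most $Cm\log(en/m)$;
\item[(b)] any given disjoint sets of at least $K$ points, each regarded as a single vertex, can be joined by a tree of expected length at most $Cn/K^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Grow the shortest-path tree from one point. Step $i$ takes mean time $n/(i(n-i))$, and the points arrive in a uniform order independent of the times. So the mean distance to a set of $j$ other points is at most
\[
\sum_{i=1}^{n-1}\frac n{i(n-i)}\Bigl(\frac{n-i}{n-1}\Bigr)^j\le C\log(en/j).
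\]
Summing over $j<m$ gives (a).

In (b), the shortest links between pairs of sets are independent exponentials with means at most $n/K^2$. For mean-one exponential lengths on a complete graph, the expected length of the minimal spanning tree converges \cite{F}, and so is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Constants below are uniform for bounded $\rho$. A spanning tree together with the $\lceil\rho n\rceil$ shortest links shows that $EM_n\le Cn$.

For a set $U$ of points and a set $\be$ of links within $U$, define the \emph{defect} to be
\[
\#\{\text{components of }(U,\be)\}+\#\{\text{terminals not in }U\}+(\delta n-|U|)^++(\rho n-\size(\be))^+ ,
\]
where the terminals are $1,\dots,\lfloor\alpha n\rfloor$. For a large integer $\kappa$, let $V_n$ be the minimum of $\len(\be)+\kappa\times\text{defect}$. Then $V_n\le M_n+\kappa$, so the minimizer has mean defect at most $Cn/\kappa+1$.

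Sprinkle with weights $1-2\eta,\eta,\eta$, where $\eta=\kappa^{-1/2}$. Take the minimizer for the first copy. Add the missing terminals and points as isolated components. Add the missing number of links, choosing the shortest unused links in the second copy; each has bounded mean length in that copy. Finally connect the components through the third copy, using Lemma \ref{join}(a). By Jensen's inequality,
\[
EM_n\le\frac{EV_n}{1-2\eta}+\frac{Cn\log\kappa}{\eta\kappa}+o(n).
\]
Since $M_n+\kappa-V_n\ge0$, it follows that
\begin{equation}\label{trunc}
\limsup_nn^{-1}E|M_n-V_n|\le C\kappa^{-1/2}\log\kappa .
\end{equation}

The definition of $V_n$ makes sense on any weighted multigraph. Links longer than $2\kappa$ are never used. Inserting or deleting a link changes $V_n$ by at most $2\kappa$. Changing whether one point is a terminal changes it by at most $\kappa$.

Now take $d>\kappa$, and marks $\theta_v=(u_0,\dots,u_d)$ uniform on $\Theta=\{1,\dots,d^2\}^{d+1}$. Declare $v$ a terminal if $u_0\le\alpha d^2$. Declare the edge $v\to vs_i$ present if $u_i\le\kappa d$, and give it length $2u_i/d$.

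Each generator then has about $\kappa n/d$ edges present. Their tails and their heads are independent uniform samples without replacement. Coupling with sampling with replacement changes at most $\kappa^2n/d+o(n)$ edges in total, in mean.

Up to $o(n)$ changes, the links of $\SMF$ shorter than $2\kappa$ are $\kappa n$ independent uniform pairs with lengths uniform on $(0,2\kappa)$. By symmetry its terminals may be taken to be a uniform random set. So the two models can be coupled with their values of $V_n/n$ differing by $O(\kappa^3/d)+o(1)$ in $L^1$.

In the permutation model, let a label consist of the mark, one bit for membership of $U$, and one bit selecting each outgoing edge. Let $\be$ consist of the selected edges that are present and have both ends in $U$.

The number of components is the sum over $v\in U$ of the reciprocal of the size of the component of $v$. Ignoring components with more than $d$ vertices changes this sum by at most $n/d$. For all but $o(n)$ vertices, the remaining summand can be read from $(x_{vg},\ g\in B_{d+1})$. The length and the other counts in the defect are also sums of local terms.

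Thus, with error at most $\kappa/d+o(1)$ in $L^1$, $V_n/n$ equals $\Opt$ for a Lipschitz function $\phi_{\kappa,d}$ that does not depend on $n$. Theorem \ref{T5} and (\ref{trunc}) now show that $M_n/n$ converges in $L^1$ to
\begin{equation}\label{formula}
w(\alpha,\delta,\rho)=\lim_{\kappa\to\infty}\lim_{d\to\infty}\Psi(\phi_{\kappa,d}).
\end{equation}
The inner limit equals $\lim_nEV_n/n$, which is $\kappa$-Lipschitz in each parameter. By (\ref{trunc}) the outer limit is locally uniform. So $w$ is continuous.
\end{proof}

\section{Strict monotonicity}\label{s-strict}
We treat the two problems together. Write $w(\delta)$ for $w(0,\delta,0)$ in the case of trees, and for $w(0,0,\delta)$ in the case of connected edge-sets. Let $M_n(k)$ be the least length of a tree, or of a connected edge-set, with exactly $k$ links.

We can always remove a leaf edge or an edge of a cycle, so $M_n(k)$ increases with $k$. Theorem \ref{T3} therefore gives, for each fixed $a$,
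\begin{equation}\label{unif}
\max_{k\le an}|n^{-1}M_n(k)-w(k/n)|\to0\quad\text{in }L^1,
\end{equation}
with $k\le n-1$ for trees. The $\delta n$ shortest links have average length tending to $\delta$, so $w(\delta)\ge\delta^2$.

\subsection{Cutting and rejoining}
A \emph{$K$-partition} of a connected edge-set divides its links into connected \emph{pieces}, each having between $K$ and $3K$ links.

Such a partition exists whenever there are at least $K$ links. First make the set into a rooted tree, by detaching one end of each link outside a spanning tree. Take a lowest vertex with at least $K$ links below it. Each of its branches has at most $K$ links, so some of the branches together have between $K$ and $2K$. Remove these as one piece, and repeat until fewer than $3K$ links remain.

Let $\be^*$ be the almost surely unique optimal set with $k=\lfloor\delta n\rfloor$ links (at most $n-1$ for trees).

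\begin{lemma}\label{select}
Fix $K\ge2$. Select some pieces of a $K$-partition of $\be^*$ by any rule, and let $\be'$ be their union. Then
\[
E\,w(\size(\be')/n)\le n^{-1}E\,\len(\be')+C/K+o(1),
\]
where $C$ depends only on $\delta$.
\end{lemma}

\begin{proof}
Sprinkle with weights $1-1/K$ and $1/K$, and construct $\be'$ from the first copy. Each component of $\be'$ has at least $K$ links.

A component with fewer than $K$ points contains a cycle with fewer than $K$ links. For any $a$, the expected number of such cycles with all lengths at most $a$ is bounded in $n$. Also $\be^*$ has at most $\len(\be^*)/a$ links longer than $a$. So there are $o(n)$ such components in mean, each with at most $K^2$ links. Discard them.

Join the other components through the second copy. By Lemma \ref{join}(b), this costs at most $Cn/K$ in mean after rescaling. Rescaling the first copy also costs at most $Cn/K$. The result is connected, and is a tree in the tree case. Now apply (\ref{unif}).
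\end{proof}

Let $\delta'<\delta$. Select pieces in increasing order of average length until they contain $\delta'n$ links. Lemma \ref{select} gives $w(\delta')\le(\delta'/\delta)w(\delta)+C/K$. So $w(\delta)/\delta$ is non-decreasing.

\subsection{There is no flat stretch}
Suppose that $w(\delta)=\ell\delta$ on an interval $[\delta_1,\delta_2]$ with $0<\delta_1<\delta_2$. Then $\ell>0$. Take $\be^*$ with $\delta=\delta_2$, and define the \emph{excess} of a piece $P$ as
\[
\Delta(P)=\len(P)-\ell\,\size(P).
\]
We show first that excesses stay bounded however large the pieces are, and then that this is impossible.

\paragraph{Excesses are bounded.}
A $K$-partition of $\be^*$ has $N$ pieces, where $k/(3K)\le N\le k/K$. Its total excess is $o(n)$ in $L^1$.

Let $a=(\delta_2-\delta_1)/(3\delta_2)$. Discard the $\lfloor aN\rfloor$ pieces of largest positive excess, or all pieces of positive excess if there are fewer. At least $\delta_1n-1$ links remain. The discarded excess is at least $(a-o(1))\sum_P\Delta(P)^+$.

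Since $w(\delta)=\ell\delta$ on the interval, Lemma \ref{select} says that the remaining excess has mean at least $-Cn/K-o(n)$. Hence $E\sum_P|\Delta(P)|\le C'n/K+o(n)$. If $P$ is the piece containing a uniformly chosen link of $\be^*$, we obtain
\begin{equation}\label{tight}
\limsup_nE|\Delta(P)|\le C_1,
\end{equation}
with $C_1$ independent of $K$.

\paragraph{Shrinking one piece.}
Take a $K^K$-partition of $\be^*$. Refine it to a $K^{K-1}$-partition, and so on down to a $K$-partition. Make every choice a function of the set $\be^*$ alone, without reference to the lengths.

Choose a uniform link $e$ of $\be^*$. Let $P_1\subset\dots\subset P_K$ be the pieces containing it, so that $K^j\le\size(P_j)\le3K^j$. Put $\Delta_j=\Delta(P_j)$, and $\Delta_j=0$ for $j>K$.

Let $S_i$ be the map on pairs $(\xi,e)$ that multiplies the lengths in $P_i$ by $1-1/\size(P_i)$. Shortening links of $\be^*$ leaves it the unique optimum. So $S_i$ preserves $\be^*$ and all the $P_j$, and is injective. On each set where $\be^*$ and $e$ are fixed, its Jacobian is
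\[
(1-1/\size(P_i))^{\size(P_i)}\ge1/4.
\]
It also increases the exponential density. Therefore
\begin{equation}\label{dom}
P(S_i(\xi,e)\in B)\le4P((\xi,e)\in B)\quad\text{for every event }B.
\end{equation}

For $j\ge i$, the map $S_i$ lowers $\Delta_j$ by $\ell+\Delta_i/\size(P_i)$. For $j<i$, it changes $\Delta_j$ by at most $(3\ell+|\Delta_j|)/K$.

Let $n\to\infty$ and then $K\to\infty$ along subsequences, using (\ref{tight}) for tightness. We obtain a random sequence $\Delta=(\Delta_j,\ j\ge1)$ with $E|\Delta_j|\le C_1$. By (\ref{dom}), for each $i$ and each measurable set $B$ of sequences,
\begin{equation}\label{shift}
P\bigl((\Delta_j-\ell1_{(j\ge i)})_{j\ge1}\in B\bigr)\le4P(\Delta\in B).
\end{equation}

Koml\'os's theorem \cite{K} says that an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost surely to a finite limit. Let $j_1<j_2<\cdots$ be such a subsequence for $\Delta$. Let $B^{(m)}$ be the set of sequences whose Ces\`aro means along $(j_1,j_2,\dots)$ converge to a limit that differs from the $m$th mean by more than $\ell/2$. Then $P(\Delta\in B^{(m)})\to0$.

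The shift with $i=j_m+1$ leaves the $m$th mean unchanged and lowers the limit by $\ell$. So with this $i$ and $B=B^{(m)}$, the left side of (\ref{shift}) tends to $1$ while the right side tends to $0$. This contradiction shows that $w(\delta)/\delta$ is strictly increasing.

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}
The minimum in (\ref{e1}) or (\ref{e2}) is $\min_{k\ge\delta n}M_n(k)/k$. Sets with more than $an$ links have average length at least $a-o(1)$ in probability, so for large $a$ they can be ignored.

By (\ref{unif}) and monotonicity, the minimum converges in probability to $w(\delta)/\delta$. It is bounded above by the term with smallest $k$, which converges in $L^1$. So the minimum also converges in $L^1$. The limit is continuous and strictly increasing, which proves Theorem \ref{T1}.

Write $\eps$ for $\eps^*$ or $\tilde\eps$. If $\eps(\delta)<\ell$, the maximum in (\ref{d1}) or (\ref{d2}) is at least $\delta n-1$ with probability tending to one. If $\eps(\delta)>\ell$, it is less than $\delta n$ with probability tending to one. Since $\eps$ is continuous and strictly increasing, the normalized maximum converges in probability to the continuous function described in Theorem \ref{T2}.

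Finally, the maximum is at most twice the number of links of length at most $2\ell$. This gives uniform integrability and completes the proof. \qed

\section{Final remarks}

\subsection{Comparison with the cavity calculation}
The method of \cite{A05} replaces the finite problem by an optimization problem on an infinite tree. Theorem \ref{T5} justifies a replacement of this kind, with the added requirement that the candidate solution have vanishing cost $J$.

Our RDE therefore has a different role from the one in \cite{A05}. It tests whether a proposed local structure can occur in a finite random graph. We have not shown that the equations of \cite{A05} give the value (\ref{formula}). Nor have we proved that $\delta\,\eps(\delta)$ is convex, as the Lagrange multiplier step there requires.

\subsection{Scaling exponents}
Theorem \ref{T2} shows that both transitions are continuous and that there is no later jump. The argument of section \ref{s-strict} uses compactness and gives no modulus of continuity. Formula (\ref{formula}) is not suited to numerical work. So our results neither confirm nor refute the exponent $2$, or the numerical critical value, proposed in \cite{A05}.

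\end{document}
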